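\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Be}{\mathbf{e}}
\newcommand{\lam}{\lambda}
\newcommand{\Lam}{\Lambda}
\newcommand{\PML}{P_{\mathrm{ML}}}
\newcommand{\PSPA}{P_{\mathrm{SPA}}}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title[The Sum-Product Algorithm for Complete Tanner Graphs]{The Sum-Product Algorithm for Complete Tanner Graphs and Maximum-Likelihood Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The complete Tanner graph of a binary linear code of length $n$ has one check node for each nonzero dual codeword, so its size is typically exponential. We show that on this graph the unmodified sum-product algorithm, in exact arithmetic, comes close to maximum-likelihood decoding for every code. On any fixed memoryless symmetric channel other than an erasure channel, the ratio of the two block error probabilities is $O(n)$ as long as the optimal one is at least $\exp(-n^{0.3})$. In that range it is $O(1)$ if the log-likelihood ratios are bounded. For codes of linear minimum distance on the binary symmetric or Gaussian channel, the ratio tends to $1$ as long as the optimal error probability is at least $\exp(-n^{1/6})$. Exponential decay of the error probability is also preserved.
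\end{abstract}

\maketitle

\section{Introduction}

The sum-product algorithm (SPA) is exact on a graph without cycles, but such graphs support only poor codes \cite{ETV}. Its main theoretical successes concern long sparse graphs that look locally like trees \cite{RU,KRU}. Much less is known once messages travel around cycles. Graphs with a single cycle are understood \cite{Weiss}, and Brevik and O'Sullivan \cite{BO} treated graphs in which every check node has degree~$2$. They found that if such a graph is regular and has a primitive flow matrix, then the SPA is a maximum-likelihood (ML) decoder, however many short cycles there are. The codes in question are repetition codes. It is natural to ask whether this is a peculiarity of repetition codes, or whether every linear code has a graph on which the SPA does about as well as ML decoding.

We show that every binary linear code has such a graph, and that the graph does not depend on the channel. It is the \emph{complete Tanner graph}, with one check node for each nonzero word of the dual code. No hidden bits or repeated checks are added, and the algorithm is run without weights, damping or a special schedule. Fix a memoryless symmetric channel other than an erasure channel. For a code of length $n$, write $\PSPA$ and $\PML$ for the two block error probabilities. We prove the following, with constants that depend only on the channel.
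\begin{itemize}
\item For every code with $\PML\ge\exp(-n^{0.3})$ we have $\PSPA=O(n\PML)$. The factor $n$ is not needed when the log-likelihood ratios are bounded, as on the binary symmetric channel.
\item If $\PML$ is exponentially small, then so is $\PSPA$. A small exponent $E$ is reduced by at most $O(E^{3/2}\log(1/E))$.
\item Suppose that the magnitude of the log-likelihood ratio has an exponential moment, as on the binary symmetric and Gaussian channels. If the minimum distance grows faster than $\sqrt n\,\log^{5/2}(n/\PML)$, then $\PSPA/\PML\to1$.
\end{itemize}
It follows that on the binary symmetric and Gaussian channels Reed--Muller codes achieve capacity under the SPA, and suitable linear codes achieve the optimal second-order rate. These are results about the behavior of the SPA, and they do not give an efficient decoder. An $[n,k]$ code has $2^{n-k}-1$ checks. We will see that exponentially many are necessary when the dual distance is linear in $n$.

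The method is as follows. Expanding the check rule in a power series writes the outcome of the first iteration as a sum of terms indexed by the odd integers. The first term is the dual-code expression of Hartmann and Rudolph \cite{HR} for the optimal extrinsic decision. The others are the same expression for noisier and noisier channels, on which the code may be far above capacity. These terms can be exponentially large and of either sign. The main work is to show that they seldom matter when ML decoding succeeds, using nothing about the code except linearity.

Redundant checks have a long history. On an erasure channel it is well known that iterative decoding with all dual codewords recovers whatever can be recovered (see \cite{HT}), and we leave that case aside. On other channels, optimal rules can be built from dual codewords \cite{RR,HR}, and statistical decoding of random codes uses votes of many checks \cite{DT}. These rules differ from the SPA. Iterative decoding with many checks has been studied by simulation \cite{LBB,SHP}. In \cite{SHP} the messages are scaled down to compensate for cycles, and discarding most of the checks sometimes helps. For linear programming decoding, the known results on the complete graph are largely negative. The codes for which it is exact are asymptotically bad \cite{Kashyap}, and under structural hypotheses on a low-density code it does not raise the threshold on the binary symmetric channel \cite{BA}. Apart from the erasure case, we know of no earlier theorem that compares the SPA on the complete graph with ML decoding.

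Section~\ref{s:cosets} develops the facts about noise and cosets that we need. Section~\ref{s:SPA} describes the algorithm and gives a sufficient condition for its convergence on the complete graph. The two main theorems are proved in Section~\ref{s:convergence} and applied in Section~\ref{s:examples}. Section~\ref{s:limits} shows that the size of the graph and the exact check rule both matter, and Section~\ref{s:remarks} closes with comments and questions.

\section{A Discussion of Channels and Cosets}
\label{s:cosets}

Throughout, $C\subseteq\F_2^n$ is a nonzero linear code with $n\ge3$. Its minimum distance is $d$, and that of its dual $C^\perp$ is $d^\perp$. We identify a binary vector with its support and write $\Be_j$ for the $j$th unit vector. Logarithms are natural. By the usual symmetry argument \cite[Ch.~4]{RU}, we may assume that the zero word is sent. The receiver then has independent log-likelihood ratios $\lam_1,\dots,\lam_n$, each distributed as a random variable $\lam\in(-\infty,\infty]$.

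\begin{definition}
The channel is \emph{symmetric} if, given $|\lam|\ne0$, the value $\lam$ is negative with probability $1/(1+e^{|\lam|})$. A symmetric channel is \emph{noisy} if $\Pr(\lam<0)>0$, and \emph{bounded} if $|\lam|$ is bounded.
\end{definition}

The symmetric channels that are not noisy are exactly the erasure channels. We fix a noisy symmetric channel, and numbers $0<a<b<\infty$ such that
\[
\omega=\Pr(-b\le\lam\le-a)>0 .
\]
If the channel is bounded, we also choose $b$ so that $|\lam|\le b$ always.

Put $\tau_j=\tanh(\lam_j/2)$, $r_j=|\tau_j|$ and $p_j=(1-r_j)/2$. Let $z\in\F_2^n$ be the vector of hard decisions, with a fair coin used when $\lam_j=0$. Thus $\tau_j=(-1)^{z_j}r_j$. For $k\ge1$ define a probability measure on $\F_2^n$ by
\[
P_k(w)=\prod_{j=1}^n\frac{1+(-1)^{w_j}r_j^k}{2}.
\]
Given $r=(r_j)$, the law of $z$ is $P=P_1$. The measure $P_k$ is the $k$-fold convolution of $P$. In the rest of this section $r$ is fixed.

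Let $\G$ consist of one vector of greatest $P$-probability from each coset of $C$, with ties broken lexicographically. Put $\epsilon_r=1-P(\G)$. Subtracting the coset leader from the hard decisions is an ML decoder, so $\PML=\E\,\epsilon_r$. We also write
\[
\iota(z)=-\log P(z),\qquad R(z)=\sum_{c\in C\setminus\{0\}}\frac{P(z+c)}{P(z)} .
\]
Notice that $R(z)<1$ implies $z\in\G$.

\begin{lemma}\label{l:margin}
For every $\rho>0$ we have $P(z\notin\G\text{ or }R(z)>\rho)\le(1+1/\rho)\,\epsilon_r$.
\end{lemma}

\begin{proof}
The sum of $P(z)R(z)$ over $z\in\G$ is $\epsilon_r$. Apply Markov's inequality.
\end{proof}

We must compare $P(z)$ with the mass that a noisier measure $Q$ gives to the whole coset of $z$. The tool is Lemma~\ref{l:translate}: a set that is not too small for $Q$ has a translate that substantially overlaps any given set that is not too small for $P$. This is a form of reverse hypercontractivity \cite{MOS}, which has been used for coding converses in \cite{LHV}. We need a version that is uniform as the $p_j$ tend to $0$, and we prove it by the coordinatewise coupling method of Marton \cite{Marton}. Write $D(\cdot\|\cdot)$ for relative entropy, and identify a law on $\F_2$ with the probability it gives to $1$.

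\begin{lemma}\label{l:coupling}
Let $0\le p\le\frac12$, $q=2p(1-p)$, $0<\gamma\le\frac14$ and $\nu=\max(p,\gamma)$. Let $J$ be the law of $(x,x+v)$, where $x,v\in\F_2$ are independent with laws $p,\nu$. If $\Delta=D(\alpha\|p)+D(\beta\|q)$ is finite, then the laws $\alpha$ and $\beta$ have a coupling $\Gamma$ with
\[
D(\Gamma\|J)\le700\,(\Delta+\gamma)\log(1/\gamma).
\]
\end{lemma}

\begin{proof}
The second derivative of $D(\alpha\|p)$ in $\alpha$ is at least $1/\alpha$. Hence, for $\alpha\ne p$,
\begin{equation}\label{e:quad}
D(\alpha\|p)\ge\frac{(\alpha-p)^2}{2\max(\alpha,p)},
\end{equation}
and likewise for $\beta$ and $q$. If $\alpha>2p$, the right side is at least $\alpha/8$. Since $q\le2p$, we obtain $\alpha+\beta\le6p+8\Delta$ in all cases. The independent coupling therefore satisfies
\[
D(\Gamma\|J)\le D(\alpha\|p)+(\alpha+\beta)\log\frac1\nu+\log\frac1{1-\nu}
\le9(\Delta+\nu)\log\frac1\gamma .
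\]
This suffices if $p<\gamma$ or $p\le72\Delta$.

Suppose then that $\nu=p$ and $\Delta<p/72$. Put $u=\alpha-p$ and $u'=\beta-q$. By \eqref{e:quad}, a deviation of $p/4$ in either variable would already contribute at least $p/72$ to $\Delta$. So $|u|,|u'|\le p/4$, and \eqref{e:quad} gives $\Delta\ge2(u^2+u'^2)/(9p)$. Form $\Gamma$ from $J$ by adding $u$, $u'-u$ and $-u'$ to the masses at $(1,1)$, $(0,1)$ and $(0,0)$, respectively. These three masses are at least $p/2$, so $\Gamma$ is a probability measure. Its marginals are $\alpha$ and $\beta$. Bounding relative entropy by the $\chi^2$ divergence, we get
\[
D(\Gamma\|J)\le\frac2p\bigl(u^2+(u'-u)^2+u'^2\bigr)\le\frac6p(u^2+u'^2)\le27\Delta .\qedhere
\]
\end{proof}

\begin{lemma}\label{l:translate}
Let $Q=P*P*Q'$ for some probability measure $Q'$ on $\F_2^n$, and let $0<\gamma\le\frac14$. If $A,B\subseteq\F_2^n$ satisfy $P(B)Q(A)\ge e^{-\ell}$, then for some $v\in\F_2^n$,
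\[
-\log P\bigl(B\cap(A+v)\bigr)\le700\,(\ell+\gamma n)\log(1/\gamma).
\]
\end{lemma}

\begin{proof}
The number $Q(A)$ is an average of the $P_2$-measures of translates of $A$. After translating $A$, we may therefore assume $Q=P_2$. This is the product measure with parameters $2p_j(1-p_j)$. Let $W$ be the product measure with parameters $\max(p_j,\gamma)$.

Construct $X$ with law $P(\cdot\mid B)$ and $Y$ with law $Q(\cdot\mid A)$ one coordinate at a time. At step $j$, use Lemma~\ref{l:coupling} to couple the law of $X_j$ given $X_1,\dots,X_{j-1}$ with the law of $Y_j$ given $Y_1,\dots,Y_{j-1}$. By the chain rule, the expected values of $\Delta$ at the $n$ steps sum to $-\log P(B)-\log Q(A)\le\ell$. Put $V=X+Y$. A second use of the chain rule gives
\[
D\bigl(\operatorname{law}(X,V)\,\|\,P\otimes W\bigr)\le700\,(\ell+\gamma n)\log(1/\gamma).
\]
The left side is at least the average of $D(\operatorname{law}(X\mid V=v)\,\|\,P)$ under the law of $V$. Given $V=v$, the vector $X$ lies in $B\cap(A+v)$. This last divergence is therefore at least $-\log P(B\cap(A+v))$.
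\end{proof}

The next proposition is the main result of this section. It says that the coset leaders whose cosets have too much $Q$-mass nearly all have values of $\iota$ in a single interval, whose length does not depend on the code.

\begin{proposition}\label{p:level}
Let $Q$ and $\gamma$ be as in Lemma~\ref{l:translate}. Let $L>0$ and $0<\delta<1$, and put
\[
T=700\,\bigl(2L+\log(1/\delta)+\gamma n\bigr)\log(1/\gamma).
\]
There is a real number $\theta$ such that
\begin{enumerate}
\item $P\bigl(z\in\G,\ \iota(z)>\theta+T\bigr)\le e^{-L}$;
\item $P\bigl(z\in\G,\ Q(z+C)>\delta P(z),\ \iota(z)\le\theta-\log(1/\delta)\bigr)\le e^{-L}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $A_\theta$ be the union of the cosets of $Q$-mass at least $e^{-\theta}$. Then $Q(A_\theta)$ is a right-continuous step function of $\theta$ that increases from $0$ to $1$. Take the least $\theta$ with $Q(A_\theta)\ge\delta e^{-L}$.

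Let $B$ be the set in (1), and suppose $P(B)>e^{-L}$. Lemma~\ref{l:translate} gives a $v$ with $P(B\cap(A_\theta+v))\ge e^{-T}$. But $A_\theta+v$ is a union of at most $e^\theta$ cosets. Each contains at most one point of $B$, and that point has mass less than $e^{-\theta-T}$. This is a contradiction.

By the choice of $\theta$, the cosets of $Q$-mass strictly greater than $e^{-\theta}$ have total $Q$-mass less than $\delta e^{-L}$. The vectors in (2) lie in distinct cosets of this kind, and each satisfies $P(z)<Q(z+C)/\delta$. Summing proves (2).
\end{proof}

Finally, we show that the tail of $\iota$ changes slowly, so that a short interval carries little of it.

\begin{lemma}\label{l:shift}
Let $I=\{j:a\le|\lam_j|\le b\}$ and $\mu=\sum_{j\in I}p_j$. Let $L>0$ and $\sigma=\sqrt{nL}$, and let $m$ be a positive integer with $\sigma+m\le\mu/2$. For every real $x$,
\[
P(\iota>x-ma)\le e^{4m(\sigma+m)/\mu}\,P(\iota>x)+2e^{-L}.
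\]
\end{lemma}

\begin{proof}
Put $X(z)=\sum_{j\in I}z_j$ and $Y(z)=\sum_{j\in I}(1-z_j)e^{-|\lam_j|}$. Both have mean $\mu$ under $P$. For $0\le l\le m$ let
\[
B_l=\{z:\ X(z)\le\mu+\sigma+l,\ \ Y(z)\ge\mu-\sigma-l,\ \ \iota(z)>x-(m-l)a\}.
\]
By Hoeffding's inequality, $P(\iota>x-ma)\le P(B_0)+2e^{-L}$. Suppose that $l<m$, $z\in B_l$, $j\in I$ and $z_j=0$. Then $z+\Be_j\in B_{l+1}$ and $P(z+\Be_j)=e^{-|\lam_j|}P(z)$. Summing over these pairs $(z,j)$ gives
\[
(\mu-\sigma-m)P(B_l)\le\sum_{z\in B_l}P(z)Y(z)\le\sum_{z\in B_{l+1}}P(z)X(z)\le(\mu+\sigma+m)P(B_{l+1}).
\]
Thus $P(B_l)\le(1+4(\sigma+m)/\mu)P(B_{l+1})$. Iterate, and use $P(B_m)\le P(\iota>x)$.
\end{proof}

\section{The Sum-Product Algorithm with All Checks}
\label{s:SPA}

A Tanner graph for $C$ has bit nodes $1,\dots,n$ and a check node for each member of a list of nonzero words spanning $C^\perp$. The check $h$ is joined to the bits $i\in h$. In the \emph{complete Tanner graph} the list contains every nonzero word of $C^\perp$ once. We write the SPA with log-likelihood ratios. The odds used in \cite{BO} are obtained by applying $x\mapsto e^{-x}$.

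\begin{algorithm}[Sum-Product Algorithm]
Start with $y^{(0)}_{h\to i}=0$ on every edge. For $t=1,2,\dots$ carry out the following steps.
\begin{description}
\item[Bit-to-check]
$\displaystyle x^{(t)}_{i\to h}=\lam_i+\sum_{g\ni i,\ g\ne h}y^{(t-1)}_{g\to i}$.
\item[Check-to-bit]
$\displaystyle y^{(t)}_{h\to i}=2\artanh\prod_{j\in h\setminus i}\tanh\bigl(x^{(t)}_{j\to h}/2\bigr)$.
\item[Estimate]
$\displaystyle \hat\lam^{(t)}_i=\lam_i+\sum_{h\ni i}y^{(t)}_{h\to i}$.
\end{description}
\end{algorithm}

We use the conventions $\tanh\infty=1$ and $\artanh1=\infty$. No input is $-\infty$, so no message is $-\infty$ and all sums are defined.

We say that the SPA \emph{succeeds} if, for every $i$, the estimate $\hat\lam_i^{(t)}$ is positive for all $t\ge1$ and tends to $\infty$. In that case the output is correct at whichever iteration the algorithm is stopped. Let $\PSPA$ be the probability that the SPA does not succeed on the complete Tanner graph. Taking signs after one iteration is a decoder, so $\PSPA\ge\PML$.

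For the rest of this section the graph is complete. Fix $\Lam\ge0$ and put
\[
M=ne^\Lam,\qquad N=\lceil3M\rceil,\qquad Z=\sum_{\substack{3\le k\le N\\ k\text{ odd}}}\frac1k,\qquad \delta=\frac1{48M^2}.
\]
Since $M\ge3$, we have $Z\le\log(4M)\le M$. We truncate the series for $2\artanh u$ by setting
\[
\phi(u)=2\sum_{\substack{1\le k\le N\\ k\text{ odd}}}\frac{u^k}{k},\qquad
S_i=\sum_{h\ni i}\phi\Bigl(\prod_{j\in h\setminus i}\tau_j\Bigr).
\]
Then $|\phi|\le4M$ on $[-1,1]$. Call bit $i$ \emph{strong} if $S_i\ge12M$. Whether bit $i$ is strong does not depend on $\lam_i$.

\begin{lemma}\label{l:persist}
If every $\lam_j\ge-\Lam$ and every bit is strong, then the SPA succeeds.
\end{lemma}

\begin{proof}
Let $u=\prod_{j\in h\setminus i}\tau_j$. We claim that $y^{(1)}_{h\to i}\ge\phi(u)-2^{-n}$. If $u\ge0$, the omitted terms of the series are nonnegative. If $u<0$, then some factor is negative, so $|u|\le\tanh(\Lam/2)\le1-e^{-\Lam}$. The omitted terms then have total magnitude at most
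\[
\frac{2|u|^N}{N(1-|u|)}\le e^{-3n}\le2^{-n}.
\]
This proves the claim. There are fewer than $2^n$ checks, and $\Lam+1\le M$. Hence $\hat\lam_i^{(1)}>0$ and $x^{(2)}_{i\to h}\ge-\Lam+12M-4M-1\ge6M$. Also, every bit has degree at least $3$, because $S_i\ge12M$ and $\phi\le4M$.

In terms of odds, a check combines two inputs $u,v$ to give $(u+v)/(1+uv)\le u+v$. So if all $x^{(t)}\ge m\ge6M$, then all $y^{(t)}\ge m-\log n\ge m-M$. All $x^{(t+1)}$ and $\hat\lam^{(t)}$ are then at least $-M+2(m-M)\ge3m/2$. The lemma follows by induction.
\end{proof}

Since every check is present, each term of the series can be summed exactly. For $k=1$ this is the calculation of \cite{HR}.

\begin{lemma}\label{l:poisson}
If $k$ is odd and $\lam_i$ is finite, then
\[
\sum_{h\ni i}\ \prod_{j\in h\setminus i}\tau_j^k
=|C^\perp|\sum_{c\in C}\frac{(-1)^{c_i}P_k(z+c)}{1+(-1)^{c_i}\tau_i^k}.
\]
\end{lemma}

\begin{proof}
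As $k$ is odd, $\tau_j^k=(-1)^{z_j}r_j^k$. The right side is therefore
\[
\frac1{|C|}\sum_{c\in C}(-1)^{c_i}\prod_{j\ne i}\bigl(1+(-1)^{c_j}\tau_j^k\bigr).
\]
Expand the product. For a set $h\ni i$, the coefficient of $\prod_{j\in h\setminus i}\tau_j^k$ is the average of $(-1)^{c\cdot h}$ over $C$. This is $1$ if $h\in C^\perp$ and $0$ otherwise.
\end{proof}

Let $U$ be the uniform measure on $\F_2^n$. We collect it and all the terms with $k\ge3$ in one probability measure,
\begin{equation}\label{e:Q}
Q=\frac12U+\frac1{2Z}\sum_{\substack{3\le k\le N\\ k\text{ odd}}}\frac{P_k}{k}.
\end{equation}
Since $U=P*P*U$ and $P_k=P*P*P_{k-2}$, this measure has the form required in Lemma~\ref{l:translate}.

\begin{proposition}\label{p:strong}
Suppose that $|\lam_i|\le\beta\le\Lam$, that $R(z)\le e^{-\beta}/8$, and that $Q(z+C)\le\delta P(z)$. Then bit $i$ is strong.
\end{proposition}

\begin{proof}
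The denominators in Lemma~\ref{l:poisson} lie between $e^{-\beta}$ and $2$. Keep the term with $k=1$ and $c=0$, and bound all the others in absolute value. This gives
\begin{align*}
S_i&\ge2|C^\perp|\Bigl(\tfrac12P(z)-e^\beta R(z)P(z)-2Ze^\beta Q(z+C)\Bigr)\\
&\ge2|C^\perp|P(z)\Bigl(\tfrac12-\tfrac18-2M^2\delta\Bigr)\ \ge\ \tfrac12|C^\perp|P(z).
\end{align*}
The uniform part of $Q$ shows that $\delta P(z)\ge Q(z+C)\ge1/(2|C^\perp|)$. Therefore $S_i\ge1/(4\delta)=12M^2\ge 12M$.
\end{proof}

\section{Convergence to the Transmitted Word}
\label{s:convergence}

Probabilities now refer to the full channel output. For $0<L<n$ write
\[
\eta=\frac{L^{3/2}}{\sqrt n}\,\log\frac nL .
\]
We first bound the probability that the terms with $k\ge3$ interfere although ML decoding is correct.

\begin{lemma}\label{l:higher}
For every $K_1>0$ there are $K>0$ and $0<\xi\le\frac14$, depending only on $K_1$ and the channel, with the following property. If $\log n\le L\le\xi n$ and $0\le\Lam\le K_1L$, then the measure $Q$ of \eqref{e:Q} satisfies
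\[
\Pr\bigl(z\in\G,\ Q(z+C)>\delta P(z)\bigr)\le(e^{K\eta}-1)(\PML+e^{-L})+5e^{-L}.
\]
\end{lemma}

\begin{proof}
The quantity $\mu$ of Lemma~\ref{l:shift} is a sum of $n$ independent terms in $[0,1]$, each of mean $\omega$. If $\xi\le\omega^2/2$, Hoeffding's inequality gives $\mu\ge\omega n/2$ except with probability $e^{-L}$. Fix an $r$ for which this holds.

Apply Proposition~\ref{p:level} with $\gamma=L/n$. Since $\log(1/\delta)=O(L)$, the integer
\[
m=\bigl\lceil(T+\log(1/\delta))/a\bigr\rceil
\]
is $O(L\log(n/L))$, and hence also $O(\sqrt{nL})$. For $\xi$ small enough we thus have $\sigma+m\le\mu/2$, and $4m(\sigma+m)/\mu\le K\eta$ for a suitable $K$. Part (1) of the proposition gives $P(\iota>\theta+T)\le\epsilon_r+e^{-L}$. By Lemma~\ref{l:shift} with $x=\theta+T$,
\[
P\bigl(\theta-\log(1/\delta)<\iota\le\theta+T\bigr)\le(e^{K\eta}-1)(\epsilon_r+e^{-L})+2e^{-L}.
\]
By the two parts of the proposition, the portion of our event in which $\iota$ lies outside this interval has probability at most $2e^{-L}$. Now average over $r$.
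\end{proof}

\begin{theorem}\label{t:all}
For every noisy symmetric channel there are constants $K,\xi>0$ such that, for every nonzero binary linear code of length $n\ge3$ and every $L$ with $\log n\le L\le\xi n$,
\[
\PSPA\le Kn\,e^{K\eta}\,(\PML+e^{-L}).
\]
If the channel is bounded, the factor $n$ may be omitted.
\end{theorem}

\begin{proof}
Take $\Lam=2L+b$, which is at most $(2+b)L$. Symmetry gives $\Pr(\lam<-\Lam)\le e^{-\Lam}$. So all $\lam_j\ge-\Lam$ except with probability $e^{-L}$. Let $F$ be the event that $R(z)>e^{-b}/8$ or $Q(z+C)>\delta P(z)$. By Lemmas~\ref{l:margin} and~\ref{l:higher},
\[
\Pr(F)\le(1+8e^b)\PML+(e^{K\eta}-1)(\PML+e^{-L})+5e^{-L}.
\]
By Proposition~\ref{p:strong}, if $|\lam_i|\le b$ and bit $i$ is not strong, then $F$ occurs. These two conditions are independent, and the first has probability at least $\omega$. So bit $i$ fails to be strong with probability at most $\Pr(F)/\omega$. Lemma~\ref{l:persist} now gives
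\[
\PSPA\le e^{-L}+n\Pr(F)/\omega .
\]
On a bounded channel all bits are strong outside $F$, so $\PSPA\le\Pr(F)$. In both cases the result follows on enlarging $K$.
\end{proof}

\begin{corollary}\label{c:all}
On a fixed noisy symmetric channel, the following hold for nonzero binary linear codes of length $n\to\infty$.
\begin{enumerate}
\item If $n\PML\to0$, then $\PSPA\to0$. On a bounded channel, $\PSPA\to0$ if and only if $\PML\to0$.
\item If $\PML\ge\exp(-n^{0.3})$, then $\PSPA=O(n\PML)$. If in addition the channel is bounded, then $\PSPA=O(\PML)$.
\item If $\PML\le e^{-En}$ for a fixed $0<E\le\xi$, then for large $n$,
\[
\PSPA\le2Kn\exp\Bigl(-En\bigl(1-K\sqrt E\log(1/E)\bigr)\Bigr).
\]
In particular, $\PSPA$ is exponentially small whenever $\PML$ is.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $L=2\log n$, $L=n^{0.3}$ and $L=En$, respectively. For the last assertion, decrease $E$ until $K\sqrt E\log(1/E)<1$.
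\end{proof}

The remaining loss in part (2) comes from requiring $R(z)$ to be small, when ML decoding requires only $z\in\G$. If the minimum distance is large, a slight worsening of the channel turns a moderate value of $R$ into a large one. This shows that moderate values are rare, and removes the loss.

\begin{theorem}\label{t:sharp}
Fix a noisy symmetric channel with $\E\,e^{t|\lam|}<\infty$ for some $t>0$. Consider nonzero binary linear codes of length $n\to\infty$ whose minimum distances satisfy
\[
\frac{d}{\sqrt n\,\log^{5/2}(n/\PML)}\to\infty .
\]
Then $\PSPA/\PML\to1$.
\end{theorem}

\begin{proof}
Put $L=\log(n/\PML)$, so that $e^{-L}=\PML/n$. Since $d\le n$, the hypothesis gives $L=o(n^{1/5})$, and so $\eta\to0$. Take $\Lam=K_1L$, with the constant $K_1$ so large that $\Lam\ge b$ and $\Pr(|\lam|>\Lam)\le e^{-2L}$. Put $\rho=e^{-\Lam}/8$, and let $F$ be the event that $\max_j|\lam_j|\le\Lam$ and $R>\rho$. Proposition~\ref{p:strong} with $\beta=\Lam$, together with Lemmas~\ref{l:persist} and~\ref{l:higher}, gives
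\[
\PSPA\le\Pr(F)+o(\PML).
\]
It remains to prove that $\Pr(F)\le(1+o(1))\PML$.

By hypothesis we can choose $s=s_n>0$ with $sd/L^2\to\infty$ and $s\sqrt{nL}\to0$. Form $\lam'_1,\dots,\lam'_n$ by replacing each $\lam_j$, independently with probability $s$, by a fresh sample of $\lam$ conditioned to lie in $[-b,-a]$. Write $\lam(c)=\sum_{j\in c}\lam_j$. Then $R=\sum_{c\ne0}e^{-\lam(c)}$. Define $\lam'(c)$ and $R'$ in the same way.

Fix an outcome in $F$. For a nonzero codeword $c$, the sum $\lam'(c)$ has mean at most $(1-s)\lam(c)-sa|c|$ and variance at most $4s\Lam^2|c|$. By Chebyshev's inequality,
\begin{equation}\label{e:gain}
\lam'(c)\le(1-s)\lam(c)-sad/2
\end{equation}
except with probability at most $\zeta=16\Lam^2/(a^2sd)$, and $\zeta\to0$. Give $c$ the weight $e^{-(1-s)\lam(c)}$. The total weight is at least $R^{1-s}\ge\rho$. By Markov's inequality, with probability at least $1-2\zeta$ the codewords satisfying \eqref{e:gain} carry at least half of this weight. In that case $R'\ge\frac12\rho\,e^{sad/2}$, which exceeds $n$ when $n$ is large. Hence
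\begin{equation}\label{e:lower}
\Pr(R'>n)\ge(1-2\zeta)\Pr(F).
\end{equation}

On the other hand, the perturbation changes the law very little. At a vector with exactly $m$ coordinates in $[-b,-a]$, the density of the perturbed law with respect to the original law is
\[
(1-s+s/\omega)^m(1-s)^{n-m}\le e^{s(m/\omega-n)}.
\]
Under the perturbed law, $m$ is binomial with mean at most $n(\omega+s)$. So $m\le n(\omega+s)+\sqrt{nL}$ except with probability $e^{-L}$. For such $m$ the density is at most $\exp\bigl((ns^2+s\sqrt{nL})/\omega\bigr)=1+o(1)$. Using Lemma~\ref{l:margin}, we get
\[
\Pr(R'>n)\le(1+o(1))\Pr(R>n)+e^{-L}\le(1+o(1))\PML .
\]
Together with \eqref{e:lower}, this completes the proof.
\end{proof}

The hypothesis on $d$ holds if $d$ is linear in $n$ and $\PML\ge\exp(-n^{1/6})$. It also holds if $d\ge\sqrt n\log^3n$ and $\PML\ge n^{-O(1)}$.

\section{Examples}
\label{s:examples}

In these examples the SPA is always run on the complete Tanner graph.

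\begin{example}\label{x:RM}
Abbe and Sandon \cite{AS} proved that on every symmetric channel, Reed--Muller codes of limiting rate below capacity have $\PML\to0$. By Corollary~\ref{c:all}(1), they achieve capacity under the SPA on every bounded noisy symmetric channel.

The same is true on the Gaussian channel with inputs $\pm1$. A theorem of Tillich and Z\'emor \cite{TZ} implies that if $\PML\le\frac12$ at noise standard deviation $\sigma_0$, then at $\sigma<\sigma_0$,
\[
\PML\le1-\Phi\bigl(\sqrt d\,(1/\sigma-1/\sigma_0)\bigr),
\]
where $\Phi$ is the normal distribution function. So for any family with $d/\log n\to\infty$, we have $n\PML\to0$ at every noise level below the ML threshold. The SPA therefore has the same threshold. Reed--Muller codes of limiting rate in $(0,1)$ have $d=n^{1/2-o(1)}$.
\end{example}

\begin{example}
Take a channel as in Theorem~\ref{t:sharp}, with capacity $I_0$ and dispersion $V_0$ in natural units, and fix $0<\epsilon<1$. We claim that there are linear codes with
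\[
\log|C|\ge nI_0-\sqrt{nV_0}\,\Phi^{-1}(1-\epsilon)-O(\log n)
\qquad\text{and}\qquad\limsup\PSPA\le\epsilon .
\]
No code and decoder can improve on the first two terms \cite{PPV}.

The variable $\iota(z)$ is a sum of $n$ independent, identically distributed terms of mean $\log2-I_0$ and variance $V_0>0$. Choose $m$ parity checks uniformly at random, where $m$ is least with
\[
m\log2\ge n(\log2-I_0)+\sqrt{nV_0}\,\Phi^{-1}(1-\epsilon)+\log n .
\]
At most $e^{\iota(z)}$ other vectors are at least as likely as $z$, and each lies in the coset of $z$ with probability $2^{-m}$. So the mean of $\PML$ is at most $\Pr(\iota>m\log2-\log n)+1/n$, which tends to $\epsilon$. With probability $1-o(1)$ the minimum distance is linear in $n$. Some code thus has linear distance and $\PML\le\epsilon+o(1)$. Apply Theorem~\ref{t:sharp} at the lengths where $\PML\ge n^{-2}$, and Corollary~\ref{c:all}(1) at the others.
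\end{example}

\begin{example}\label{x:pseudo}
Consider the Gaussian channel and a positive rate below capacity. Most linear codes of this rate have $d^\perp$ linear in $n$ and $\PML$ exponentially small. For these codes $\PSPA$ is exponentially small, by Corollary~\ref{c:all}(3).

The usual indicators predict the opposite. The graph has girth $4$. The vector with one entry $1$ and all other entries $1/(d^\perp-1)$ lies in the fundamental cone of \cite{VK}, since in every check each entry is at most the sum of the others. Its Gaussian pseudo-weight is at most
\[
\Bigl(1+\frac{n-1}{d^\perp-1}\Bigr)^2=O(1),
\]
as observed in \cite{ZSF}. Moreover, every point of $[1/d^\perp,1-1/d^\perp]^n$ satisfies the inequalities of the linear programming decoder \cite{FWK}. Choose the larger endpoint where $\lam_j<0$ and the smaller one elsewhere. By the law of large numbers this point has negative cost with probability tending to $1$ (compare \cite[Lemma~3.1]{BA}). So on the same graphs, linear programming decoding fails with probability tending to $1$.
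\end{example}

\section{Smaller Graphs and the Min-Sum Rule}
\label{s:limits}

We now give two simple obstructions. The first applies to any Tanner graph, including graphs with repeated checks.

\begin{proposition}\label{p:frozen}
Suppose that $d^\perp\ge2$, that every bit has degree at most $m$, and that $0<u\le|\lam_j|\le v<\infty$ for all $j$. If
\[
2m\artanh\bigl((\tanh v)^{d^\perp-1}\bigr)<u,
\]
then $\hat\lam_i^{(t)}$ has the sign of $\lam_i$ for all $i$ and $t$.
\end{proposition}

\begin{proof}
If all $|x^{(t)}|\le2v$, then all $|y^{(t)}|<u/m$. Hence no estimate changes sign, and all $|x^{(t+1)}|\le v+u\le2v$. The result follows by induction.
\end{proof}

On a fixed binary symmetric channel, it follows that the SPA changes no hard decision unless the graph has $e^{\Omega(d^\perp)}$ checks. For codes of linear dual distance, exponential size is therefore unavoidable. Next suppose that $C\ne\F_2^n$ and $d^\perp\ge3$, and fix any Tanner graph. Taking $v=2u$ with $u$ small gives an open set of inputs on which the SPA never reaches a codeword. Thus agreement with ML decoding for almost every real input, as found in \cite{BO}, requires checks of degree at most $2$.

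The min-sum algorithm replaces the check rule by the product of the signs of the inputs times their least magnitude. On the complete graph this change can destroy the decoder.

\begin{proposition}\label{p:minsum}
Suppose that $C$ contains the all-one word and $d\ge2$. Let $\lam_j=(-1)^{z_j}u$, where $0<u<\infty$ and $z$ is at distance at least $2$ from $C$. Then at every iteration of the min-sum algorithm on the complete Tanner graph, the vector of estimates is a scalar multiple of the input. In particular, its signs never form a codeword.
\end{proposition}

\begin{proof}
None of $\Be_i$, $z$ and $z+\Be_i$ is in $C$. So the linear forms $h\mapsto h_i$ and $h\mapsto h\cdot z$ are independent on $C^\perp$. Each bit therefore lies in exactly $|C^\perp|/4$ checks with $h\cdot z=0$, and in the same number with $h\cdot z=1$.

Suppose that $x^{(t)}_{j\to h}=\alpha_t(h\cdot z)\lam_j$ for some real function $\alpha_t$ on $\F_2$. This holds for $t=1$. Every check has even degree, so $y^{(t)}_{h\to i}=(-1)^{h\cdot z}\alpha_t(h\cdot z)\lam_i$. By the count above, $x^{(t+1)}$ has the same form, and $\hat\lam^{(t)}_i/\lam_i$ does not depend on $i$. Unless all estimates vanish, the hard decisions are $z$ or its complement, and neither is in $C$.
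\end{proof}

For the Reed--Muller codes of Example~\ref{x:RM} on a binary symmetric channel, the SPA thus succeeds with probability tending to $1$, while min-sum on the same graph fails with probability tending to $1$.

\section{Concluding Remarks}
\label{s:remarks}

\subsubsection*{Cycles and Pseudo-Codewords}
Brevik and O'Sullivan observed that, for checks of degree $2$, neither girth nor pseudo-codewords account for the performance of the SPA. Example~\ref{x:pseudo} shows that this persists at every positive rate below the capacity of the Gaussian channel. No positive lower bound on the error probability of the exact SPA can depend only on the channel, the girth and the minimum pseudo-weight. On the complete graph the dependence among the incoming messages is what makes the algorithm work, since it produces the cancellation in Lemma~\ref{l:poisson}.

\subsubsection*{Termination and Precision}
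On the event analyzed here, the first iteration makes all the decisions and the later ones strengthen them. The early and incorrect termination discussed in \cite{BO} therefore does not occur on this event. The arithmetic inside an iteration does matter, as Proposition~\ref{p:minsum} shows. We have not determined how much precision is needed.

\subsubsection*{Further Questions}
We do not know whether the factor $n$ in Theorem~\ref{t:all} can be replaced, for the Gaussian channel, by a function of $\PML$ alone that is $o(1/\PML)$ as $\PML\to0$. Nor have we found the exact error exponent of the SPA on the complete graph. Finally, Proposition~\ref{p:frozen} and Corollary~\ref{c:all} show that for a typical linear code of positive rate below the capacity of a binary symmetric channel, the least number of checks with which the SPA decodes reliably is $e^{\Theta(n)}$. What is the constant in the exponent?

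\end{document}
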